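# When does pointwise strong consistency of the Priestley–Chao estimator imply uniform consistency?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equispaced model $Y_{ni}=g(i/n)+\varepsilon_i$, where $g$ is continuous, $\{\varepsilon_i\}$ is a single sequence of at most polynomial growth, and $nh_n$ varies smoothly and regularly with index in $(0,1)$. For compactly supported Lipschitz kernels having a derivative of bounded variation with a jump, such as the Epanechnikov kernel, we prove a dichotomy that requires no dependence assumption. Almost surely, the Priestley–Chao estimator is either uniformly consistent on compact subsets of $(0,1)$ or inconsistent at almost every point. For stationary errors, strong consistency at one irrational point is enough. Any point will do if, in addition, the errors are integrable and $nh_n^2\to\infty$. Martingale difference examples show that stationarity cannot be dropped, and that the dichotomy fails for every even, compactly supported $C^\infty$ kernel. The Gaussian kernel is treated separately.

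**Keywords:** Priestley–Chao estimator, uniform consistency, martingale difference, Tauberian theorem

**MSC 2020:** 60F15, 62G05, 40E05

## 1 Introduction

Strong consistency theorems for kernel regression usually come in pairs. The first gives convergence at each point. The second gives uniform convergence, at the price of stronger assumptions. We ask whether this price has to be paid and, more precisely, what the set of points of consistency can look like.

### 1.1 Priestley–Chao estimate

Suppose that we observe
$$Y_{ni}=g(i/n)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$
For a kernel $K$ and a bandwidth $h_n$, the estimate of Priestley and Chao [1] is
$$g_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-i/n}{h_n}\Big)Y_{ni}. \tag{1.2}$$

Benedetti [2] proved its strong consistency for independent errors. Yang and Wang [3] treated negatively associated errors, and He [4] treated widely orthant dependent errors. Matsuoka and Torrent [5] obtained uniform rates under strong mixing. Chen [6] considered martingale differences with bounded conditional moments of order $r\in(1,2)$. The uniform theorem there asks for a bandwidth larger by a factor $(\log n)^{2/r}$ than the pointwise theorem does. Under unconditional exponential moments, [6] gives only a pointwise result.

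The work closest to our question is in summability theory. Chow [7] and Lai [8] showed that several moving-window methods are equivalent for i.i.d. sequences, and Kiesel [9] extended such results to $\varphi$-mixing sequences. These equivalences pass through a moment condition. Beurling's Tauberian theorem [10, IV.11] transfers convergence from one kernel to others, provided the data are bounded and the Fourier transform of the first kernel has no real zero. Bingham and Goldie [11] and Bingham and Ostaszewski [12] extended it under a uniform local bound on the variation, and developed a theory of moving averages with rectangular windows. Regression errors need not satisfy such bounds, and the transforms of the usual compactly supported kernels have real zeros.

Our starting point is that $\varepsilon_i$ is observed at $i/n$, which sweeps through $(0,1)$ as $n$ grows. Every point $x$ therefore sees the same errors, through a window whose width depends on $x$. This turns the question into a Tauberian problem for dilates of one kernel. The argument concerns the model (1.1), in which, as in [6], one error sequence serves all sample sizes. Section 2 states the results, Section 3 contains the lemmas, and Section 4 completes the proofs.

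## 2 Main results

We use the following conditions.

**(A)** The function $g$ is continuous on $[0,1]$. The kernel $K$ is Lipschitz, $|K(u)|\le C(1+u^2)^{-1}$, and $\int K=1$.

**(B)** $nh_n=k_n=k(n)$, where $k$ is a positive $C^1$ function and $tk'(t)/k(t)\to b\in(0,1)$ as $t\to\infty$.

**(C)** $a_n=a(n)$, where $a$ is a positive regularly varying function.

**(D)** Almost surely, $\varepsilon_n=O(n^p)$ for some finite $p$.

Condition (B) covers $h_n=cn^{b-1}(\log n)^\gamma$. Condition (D) holds if $\sup_i\mathbb E|\varepsilon_i|^r<\infty$ for some $r>0$. The letter $C$ stands for positive constants that may change from line to line, and $\widehat K(\xi)=\int e^{-\mathrm i\xi u}K(u)\,du$. Put
$$T_n(x)=\frac1{k_n}\sum_{i=1}^nK\Big(\frac{nx-i}{k_n}\Big)\varepsilon_i .$$
Under (A) and (B), a Riemann sum argument gives $g_n-T_n\to g$ uniformly on compact subsets of $(0,1)$. The *consistency set* is therefore
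$$\mathcal C=\{x\in(0,1):g_n(x)\to g(x)\}=\{x\in(0,1):T_n(x)\to0\}.$$
*Uniform consistency* will mean uniform convergence on $[\tau,1-\tau]$ for every $\tau\in(0,1/2)$.

For an integer $m\ge2$, let $\mathcal K_m$ consist of the compactly supported kernels in (A) whose distributional derivative $\nu=K^{(m)}$ is a finite signed measure with at least one atom. The triangular, Epanechnikov and cosine kernels have $m=2$. The biweight has $m=3$, and the triweight and tricube have $m=4$.

Let $\Pi$ be the space of polynomials of degree less than $m$, and write $\operatorname{osc}(f,J)=\min_{Q\in\Pi}\max_J|f-Q|$. Define
$$F(t)=\sum_{i\ge1}\frac{(t-i)_+^{m-1}}{(m-1)!}\,\varepsilon_i,\qquad \omega_n=k_n^{-m}\operatorname{osc}\big(F,[n-k_n,n+k_n]\big).$$

**Theorem 2.1.** *Assume* (A)–(D) *and $K\in\mathcal K_m$. On almost every sample path, the following are equivalent:*

(i) *$T_n(x)=o(a_n)$ for all $x$ in a subset of $(0,1)$ of positive Lebesgue measure;*

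(ii) *$\sup_{x\in[\tau,1-\tau]}|T_n(x)|=o(a_n)$ for every $\tau\in(0,1/2)$;*

(iii) *$\omega_n=o(a_n)$.*

*The same holds with $O$ in place of $o$. In particular, either $g_n$ is uniformly consistent or $\mathcal C$ is a null set.*

**Theorem 2.2.** *Assume* (A)–(D) *and $K\in\mathcal K_m$, and let $\{\varepsilon_i\}$ be strictly stationary. Suppose that $T_n(x_0)=o(a_n)$ a.s. for one $x_0\in(0,1)$. If $x_0$ is rational, suppose also that*
$$\varepsilon_n=o(a_nk_n^m)\quad\text{a.s.} \tag{2.1}$$
*Then statement* (ii) *of Theorem 2.1 holds a.s. The same is true with $O$ in place of $o$ throughout.*

**Remark 2.1.** By Fubini's theorem, an almost sure bound for $T_n(x)$ proved at each fixed $x$ gives (i). In the setting of Theorem 2.1, every such result thus holds uniformly, with the same rate and no further assumption. This makes [6, Theorem 2.3] uniform. It also removes the factor $(\log n)^{2/r}$ mentioned above when the errors are identically distributed, a property used in equation (4.10) of [6].

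**Remark 2.2.** Statement (iii) involves $K$ only through $m$. Integrating $F-Q$ shows that $\omega_n$ does not increase with $m$. Hence the Epanechnikov and triangular estimates are uniformly consistent on the same paths, and on those paths so is the biweight estimate.

**Remark 2.3.** Condition (2.1) is necessary for the conclusion, by Theorem 2.1 and (3.2) below. We do not decide whether it already follows from convergence at a rational point. For $a_n=1$ it is automatic when the stationary errors are integrable and $nh_n^2\to\infty$, since then $\varepsilon_n=o(n)$ and $n=o(k_n^2)$. The standing condition (d) of [6] implies $nh_n^2\to\infty$.

For the Gaussian kernel, consistency propagates to the left.

**Theorem 2.3.** *Assume* (A) *and* (B)*, with $K$ the standard normal density. Suppose that $nh_n^2\to\infty$ and $\sum_{i\le n}|\varepsilon_i|=O(n)$ a.s.*

(i) *Almost surely, for every $x_0\in\mathcal C$ and $\tau\in(0,x_0)$, we have $g_n\to g$ uniformly on $[\tau,x_0]$. Thus $\mathcal C$ is empty or is an interval with left endpoint $0$.*

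(ii) *If the errors are strictly stationary and $g_n(x_0)\to g(x_0)$ a.s. for one $x_0\in(0,1)$, then $g_n$ is a.s. uniformly consistent.*

The next theorem shows how far these conclusions can fail. Its errors are nonstationary, and its moment bound is unconditional.

**Theorem 2.4.** *Assume* (A) *and* (B)*, let $K$ be even, and let $1\le r<1/b$. For any positive sequences $\{A_j\}$ and $\{\xi_j\}$, there are martingale differences with $\sup_i\mathbb E|\varepsilon_i|^r\le1$ such that, almost surely, $\sum_{i\le n}|\varepsilon_i|=O(n)$ and*
$$\limsup_{n\to\infty}\,\sup_{x\in J}|T_n(x)|=\limsup_{j\to\infty}A_j\sup_{x\in J}|\widehat K(\xi_jx^{-b})| \tag{2.2}$$
*for every compact interval $J\subset(0,1)$, including single points.*

**Corollary 2.5.** *Let $g$ be continuous, assume* (B)*, and let $1\le r<1/b$. Each of the following occurs a.s. for some martingale differences with $\sup_i\mathbb E|\varepsilon_i|^r\le1$ and $\sum_{i\le n}|\varepsilon_i|=O(n)$ a.s.*

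(a) *For the Epanechnikov kernel, $\mathcal C$ is countable and contains a prescribed point $x_0$.*

(b) *For the Epanechnikov kernel, $\mathcal C$ is a null set of Hausdorff dimension one.*

(c) *For a given even, compactly supported $C^\infty$ kernel and given $0<x_1<x_2<1$, $g_n\to g$ uniformly on every $[\tau,x_1]$ but not uniformly on $[x_1,x_2]$.*

(d) *For the Gaussian kernel and a given $x_*\in(0,1)$, $\mathcal C$ is a prescribed one of $(0,x_*)$ and $(0,x_*]$.*

(e) *For a certain positive even kernel satisfying* (A)*, $\mathcal C=(0,1)$ but $g_n$ is not uniformly consistent.*

**Remark 2.4.** Consider even, continuous, compactly supported kernels made of finitely many pieces, each $C^\infty$ up to its endpoints. Such a kernel is either $C^\infty$ or in some $\mathcal K_m$. Within this class, the dichotomy of Theorem 2.1 holds for all errors satisfying (D) if and only if $K$ is *not* $C^\infty$.

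## 3 Auxiliary results

For $t\in\mathbb R$ and $s>0$, let
$$W(t,s)=\frac1s\sum_{i\ge1}K\Big(\frac{t-i}s\Big)\varepsilon_i .$$
If $K$ has compact support, then $T_n(x)=W(nx,k_n)$ on $[\tau,1-\tau]$ for all large $n$. We set $\varepsilon_i=0$ for $i\le0$.

**Lemma 3.1.** *Let $f$ be continuous and $R\ge1$. Suppose that $|f|\le M$ on $[-1,1]$ and that $\operatorname{osc}(f,[u-\frac12,u+\frac12])\le M$ for $|u|\le R$. Then $|f(u)|\le C_mM(1+|u|)^m$ for $|u|\le R$, where $C_m$ depends only on $m$.*

**Proof.** The $m$th difference with step $1/m$ annihilates $\Pi$ and spans an interval of length one. Applied to $f$ within $[-R,R]$, it is therefore bounded by $2^mM$. Sum it $m$ times along the progression $u+m^{-1}\mathbb Z$, starting from $m$ consecutive points in $[-1,1]$. □

**Lemma 3.2.** *Let $K\in\mathcal K_m$, $Q\in\Pi$ and $G=F-Q$. Then*
$$W(t,s)=s^{-m}\int G(t-sv)\,\nu(dv). \tag{3.1}$$
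*For compact intervals $J$ of length $|J|\ge1$ and integers $n$,*
$$\operatorname{osc}(F,J)\le2|J|^m\max_{i\in J}|\varepsilon_i|,\qquad |\varepsilon_n|\le C\operatorname{osc}(F,[n-1,n+1]). \tag{3.2}$$
*If $J=[t-L,t+L]$ and $|t'-t|\le L-1$, then*
$$|G(t')-G(t)|\le C|t'-t|\max_J|G|, \tag{3.3}$$
$$|G(t')-G(t)|\le C\frac{|t'-t|}{L}\max_J|G|+CL^m\max_{i\in J}|\varepsilon_i|. \tag{3.4}$$
*The constants depend only on $m$.*

**Proof.** Since $K$ has compact support, $\nu$ annihilates $\Pi$, and
$$K(y)=\int\frac{(y-v)_+^{m-1}}{(m-1)!}\,\nu(dv).$$
This gives (3.1).

On $J$, the terms of $F$ indexed to the left of $J$ form an element of $\Pi$, and those indexed to the right vanish. This proves the first bound in (3.2).

The function $G$ is continuous, is a polynomial between consecutive integers, and $G^{(m-1)}$ jumps by $\varepsilon_n$ at $n$. Markov's inequality for polynomials gives the second bound in (3.2), and also (3.3).

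For (3.4), use (3.2) to write $G$ on $J$ as an element of $\Pi$ plus a remainder bounded by $CL^m\max_{i\in J}|\varepsilon_i|$. Then apply Markov's inequality on the whole of $J$. □

For $\delta\in(0,1]$ and $s>1$, put
$$W_\delta(t,s)=\min\{|W(t',s')|:|t'-t|\le\delta,\ |s'-s|\le\delta\}.$$
Let $S\subset(0,\infty)$ be compact and of positive measure. We say that $H(S,\delta)$ holds if, for every $c\in\mathbb R$ and every bounded sequence $\{u_n\}$,
$$a_n^{-1}W_\delta\big(n+k_n(u_n+cs),\,k_ns\big)\to0\quad\text{in Lebesgue measure on }s\in S .$$

The next lemma is the main step. Its rescaling at a nearly maximal point is a standard device in blow-up arguments (compare [13]). The use of dilates without common Fourier zeros is familiar from two-radius theorems [14].

**Lemma 3.3.** *Assume* (B)*,* (C) *and $K\in\mathcal K_m$, and let $\{\varepsilon_i\}$ be a numerical sequence of polynomial growth. Suppose that, for some $S$, either*

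($\alpha$) *$H(S,\delta)$ holds for every $\delta\in(0,1]$, or*

($\beta$) *$H(S,1)$ holds and $\varepsilon_n=o(a_nk_n^m)$.*

*Then $\omega_n=o(a_n)$.*

**Proof.** Let $\Omega_n=\omega_n/a_n$. By (3.2), this sequence has polynomial growth. Suppose that $\Omega_N\ge\theta>0$ for infinitely many $N$.

*Step 1: rescaling.* For such an $N$, put $\rho=(Nk_N)^{1/2}$, and let $n$ maximize $\Omega_ie^{-|i-N|/\rho}$ over $N/2\le i\le2N$. Then $\Omega_n\ge\theta e^{|n-N|/\rho}$, so $|n-N|=O(\rho\log N)=o(N)$. Moreover, $\Omega_i\le\Omega_ne^{|i-n|/\rho}$ throughout this range, and $k_n=o(\rho)$.

By regular variation, we obtain an increasing sequence $\{n_j\}$ with the following property. Writing $\kappa_j=k(n_j)$, for each fixed $R$ and all large $j$,
$$\omega_{n_j}\ge\theta a_{n_j},\qquad \max_{|i-n_j|\le R\kappa_j}k_i^m\omega_i\le2\kappa_j^m\omega_{n_j}. \tag{3.5}$$
Let $Q_j$ attain the minimum in $\omega_{n_j}$, and define
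$$f_j(u)=\frac{(F-Q_j)(n_j+\kappa_ju)}{\kappa_j^m\omega_{n_j}}.$$
Then
$$\max_{[-1,1]}|f_j|=\operatorname{osc}(f_j,[-1,1])=1. \tag{3.6}$$
For bounded $u$ and large $j$, the interval $n_j+\kappa_j[u-\frac12,u+\frac12]$ lies in $[i-k_i,i+k_i]$, where $i$ is an integer nearest to its centre. By (3.5) and Lemma 3.1, $|f_j(u)|\le2C_m(1+|u|)^m$ on each bounded set for all large $j$. Passing to a subsequence, $f_j\to f$ weak-star in $L^\infty[-R,R]$ for every $R$, where $f$ has polynomial growth.

*Step 2: convergence along lines.* By (3.1),
$$\Phi_j(u,s):=\int f_j(u-sv)\,\nu(dv)=\frac{s^mW(n_j+\kappa_ju,\kappa_js)}{\omega_{n_j}}.$$
These functions are uniformly bounded on bounded sets. We claim that, for every $c$ and every bounded sequence $\{u_j\}$,
$$\int_S|\Phi_j(u_j+cs,s)|\,ds\to0. \tag{3.7}$$

Changing each of $u$ and $s$ by at most $\delta/\kappa_j$ changes the argument of $F-Q_j$ by at most $C\delta$. By (3.3), $\Phi_j$ changes by at most $C\delta$. Together with (3.5), this gives
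$$|\Phi_j(u_j+cs,s)|\le Ca_{n_j}^{-1}W_\delta\big(n_j+\kappa_j(u_j+cs),\kappa_js\big)+C\delta .$$
In case ($\alpha$), let $j\to\infty$ and then $\delta\to0$. In case ($\beta$), take $\delta=1$ and use (3.4). The last term is then replaced by $C/L+L^mo(1)$, where $L$ is fixed but arbitrarily large. In both cases the integrand in (3.7) is bounded and tends to zero in measure, which proves the claim.

*Step 3: the limit is a polynomial.* Let $\nu_s$ be the image of $\nu$ under $v\mapsto sv$, and let $\psi\in C_c^\infty(\mathbb R)$. Weak-star convergence gives, for each $s$,
$$\int\psi(u)\Phi_j(u,s)\,du\to\langle\nu_s*f,\psi\rangle .$$
By (3.7) with $c=0$ and dominated convergence in $u$, the left side tends to zero in $L^1(S)$. The right side is continuous in $s$. Hence $\nu_s*f=0$ at every density point $s$ of $S$.

Taking Fourier transforms, $\widehat K(s\xi)\,\xi^m\widehat f=0$ for all these $s$. The function $\widehat K$ is entire and $\widehat K(0)=1$, so it has only countably many zeros. For each real $\xi$, therefore, one of these $s$ satisfies $\widehat K(s\xi)\ne0$. It follows that $\xi^m\widehat f=0$, that is, $f\in\Pi$.

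*Step 4: use of the atom.* Put $\tilde f_j=f_j-f$. Then $\tilde f_j\to0$ weak-star on bounded intervals, and replacing $f_j$ by $\tilde f_j$ does not change $\Phi_j$. By (3.6), there are $u_j\in[-1,1]$ with $|\tilde f_j(u_j)|\ge1$. We may assume that $\{u_j\}$ converges. Let $c$ be an atom of $\nu$. Then
$$\int_S\Phi_j(u_j+cs,s)\,ds=\nu(\{c\})\,|S|\,\tilde f_j(u_j)+\int_{v\ne c}\int_S\tilde f_j\big(u_j+(c-v)s\big)\,ds\,\nu(dv).$$
For fixed $v\ne c$, the inner integral pairs $\tilde f_j$ with $|c-v|^{-1}\mathbf 1_{u_j+(c-v)S}$. These functions have a common bounded support and converge in $L^1$, so the inner integral tends to zero. It is also bounded uniformly in $j$ and in $v\in\operatorname{supp}\nu$. Thus the double integral tends to zero.

Now (3.7) forces $\tilde f_j(u_j)\to0$, a contradiction. □

Let $T_N^{(l)}$ denote $T_N$ computed from $\varepsilon_{l+1},\dots,\varepsilon_{l+N}$.

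**Lemma 3.4.** *Let $\{\varepsilon_i\}$ be strictly stationary, and suppose that $T_n(x_0)=o(a_n)$ a.s. Then, almost surely, for all $\theta,\eta>0$ the set*
$$B_n(\theta,\eta)=\Big\{l\in\{0,\dots,2n\}:\ \sup_{N\ge\theta n}|T_N^{(l)}(x_0)|/a_N>\eta\Big\}$$
*has $o(n)$ elements.*

**Proof.** For fixed $q$, the variables $M_q^{(l)}=\sup_{N\ge q}|T_N^{(l)}(x_0)|/a_N$ form a stationary sequence in $l$. Let $\mathcal I$ be the shift-invariant $\sigma$-field. Birkhoff's theorem gives, almost surely and for all $\theta>0$,
$$\limsup_{n\to\infty}\frac{\#B_n(\theta,\eta)}{2n}\le\mathbb P\big(M_q^{(0)}>\eta\mid\mathcal I\big).$$
The right side decreases to zero a.s. as $q\to\infty$. It suffices to consider rational $\eta$. □

## 4 Proof of main results

By (B), $k$ is eventually increasing and $k'\to0$. Given $c$ and a bounded sequence $\{u_n\}$, put
$$t_n(s)=n+k_n(u_n+cs),\qquad \lambda_n(s)=k^{-1}(k_ns).$$
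Note that $\lambda_n'=k_n/k'(\lambda_n)$. For large $n$, uniformly for $s$ and $x$ in compact subsets of $(0,\infty)$, condition (B) gives
$$\frac{t_n(s)}n\to1,\qquad\frac{\lambda_n(s)}n\to s^{1/b},\qquad \frac d{ds}\big(t_n(s)-x\lambda_n(s)\big)\le-\frac nC, \tag{4.1}$$
and
$$k_N-k_ns\to0\quad\text{whenever } N-\lambda_n(s)=O(1). \tag{4.2}$$

**Proof of Theorem 2.1.** Fix a path of polynomial growth. Clearly (ii) implies (i).

Let $x\in[\tau,1-\tau]$ and $i=\lfloor nx\rfloor$, so that $k_i\asymp k_n$. Apply Lemma 3.1 to $u\mapsto(F-Q)(i+k_iu)$, where $Q$ attains the minimum in $\omega_i$. Together with (3.1), this yields
$$|T_n(x)|\le C\max_{|l-nx|\le Ck_n}\omega_l$$
for large $n$, with $C$ independent of $x$. Thus (iii) implies (ii), for both $o$ and $O$.

Assume (i). By Egorov's theorem, there is a compact set $E\subset(0,1)$ of positive measure with $\sup_E|T_n|=o(a_n)$. Let $S=\{x^{-b}:x\in E\}$, and let $I$ be its convex hull. We verify $H(S,\delta)$ for a fixed $\delta\in(0,1]$. Put
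$$N_n(s)=\lfloor\lambda_n(s)\rfloor,\qquad X_n(s,y)=\frac{t_n(s)+y}{N_n(s)},\qquad (s,y)\in I\times[-\delta,\delta].$$
By (4.1), $X_n(s,y)\to s^{-1/b}$ uniformly. The image of Lebesgue measure under $X_n$ has density
$$x\mapsto\int_IN_n(s)\,\mathbf 1\{|t_n(s)-xN_n(s)|\le\delta\}\,ds .$$
For large $n$, this density vanishes outside a fixed compact subset of $(0,1)$. On that subset, the indicator requires $|t_n(s)-x\lambda_n(s)|\le2$. By (4.1), this confines $s$ to an interval of length $O(1/n)$. The densities are therefore uniformly bounded.

Approximating $\mathbf 1_E$ in $L^1$ by continuous functions of compact support, we obtain
$$\int_I\int_{-\delta}^{\delta}\big|\mathbf 1_E(X_n(s,y))-\mathbf 1_E(s^{-1/b})\big|\,dy\,ds\to0 .$$
Hence, for all $s\in S$ outside a set of measure $o(1)$, some $y$ satisfies $x:=X_n(s,y)\in E$. Write $N=N_n(s)$. By (4.2), the point $(Nx,k_N)$ is within $\delta$ of $(t_n(s),k_ns)$ in each coordinate. Consequently,
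$$W_\delta(t_n(s),k_ns)\le|T_N(x)|=o(a_n)$$
uniformly in these $s$. Lemma 3.3 gives (iii).

Finally, suppose that (i) holds with $O$ but $\omega_n/a_n$ is unbounded. Choose integers $N_{j+1}\ge(j+1)N_j$ such that
$$\max_{N_j\le n<N_{j+1}}\omega_n/a_n\ge j, \tag{4.3}$$
and put $a'(t)=ja(t)$ on $[N_j,N_{j+1})$. The function $a'$ is regularly varying, and $a_n=o(a_n')$. The case already proved gives $\omega_n=o(a_n')$, contrary to (4.3). □

**Proof of Theorem 2.2.** Fix a path on which (D), the conclusion of Lemma 3.4 and, where assumed, (2.1) hold. Take $S=[4^{-b},2^{-b}]$. For large $n$ we have $n/5\le\lambda_n(s)\le3n/5$ on $S$.

If $x_0$ is irrational, let $\delta\in(0,1]$ be arbitrary. Otherwise let $\delta=1$. In either case there is a constant $q$ such that, for all real $t$ and $\lambda$, one can find integers $N\in[\lambda,\lambda+q]$ and $l$ with
$$|l+Nx_0-t|\le\delta .$$
For irrational $x_0$, this follows from the density of its multiples modulo one.

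Apply this with $t=t_n(s)$ and $\lambda=\lambda_n(s)$. Then $l$ is within $q+1$ of $t_n(s)-x_0\lambda_n(s)$, so $0\le l\le2n$ for large $n$.

Fix $\eta>0$. By (4.1), the set of $s\in S$ for which $t_n(s)-x_0\lambda_n(s)$ is within $q+1$ of $B_n(1/5,\eta)$ has measure $O(\#B_n(1/5,\eta)/n)=o(1)$. For all other $s$, (4.2) and the compact support of $K$ give
$$W_\delta(t_n(s),k_ns)\le|W(l+Nx_0,k_N)|=|T_N^{(l)}(x_0)|\le\eta a_N\le C\eta a_n .$$
Thus $H(S,\delta)$ holds. Lemma 3.3 gives $\omega_n=o(a_n)$, and Theorem 2.1 gives the conclusion.

For the $O$ version, suppose that $\omega_n/a_n$ is unbounded on an event of positive probability. Choose nonrandom $N_{j+1}\ge(j+1)N_j$ so that the part of this event on which (4.3) fails has probability at most $2^{-j}$. By the Borel–Cantelli lemma, (4.3) holds for all large $j$ a.s. on this event. This contradicts the $o$ version applied to $a'$. □

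**Proof of Theorem 2.3.** Fix a path with $\sum_{i\le n}|\varepsilon_i|=O(n)$, a point $x_0\in(0,1)$, and $\theta\in(0,1/2)$. Termwise differentiation gives
$$\partial_sW=s\,\partial_t^2W. \tag{4.4}$$
It also gives, uniformly for $0\le t\le2n$ and $k(\theta n)\le s\le k_n$,
$$|W|\le C_0n,\qquad |\partial_tW|+|\partial_sW|\le Cn/k_n^2=o(1).$$
By the Gaussian decay of $K$, we have $T_n(x)=W(nx,k_n)+o(1)$ uniformly on compact subsets of $(0,1)$. For the same reason, $T_N^{(l)}(x_0)=W(l+Nx_0,k_N)+o(1)$ uniformly for $0\le l\le n$ and $\theta n\le N\le n$.

Put $\eta_{n,l}=\sup_{N\ge\theta n}|T_N^{(l)}(x_0)|$, and consider the region
$$\Gamma=\{(l+\lambda x_0,s):\ \theta n\le\lambda\le n,\ k(\lambda)\le s\le k_n\}.$$
Rounding $\lambda$ up to an integer shows that $|W|\le\eta_{n,l}+o(1)$ on the lower boundary $s=k(\lambda)$. The positive function
$$U(t,s)=C_0n\exp\Big(-\frac{t-l-\theta nx_0}{k_n}+\frac{s^2}{2k_n^2}\Big)$$
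solves (4.4) and dominates $|W|$ on the left boundary $\lambda=\theta n$.

For $\sigma>0$, the function $V=\pm W-U-\sigma s$ satisfies $\partial_sV-s\,\partial_t^2V=-\sigma$. At a maximum over $\Gamma$ lying on neither of these two boundaries, we would have $\partial_sV\ge0$ and $\partial_t^2V\le0$, which is impossible. Letting $\sigma\to0$ gives $|W|\le\eta_{n,l}+o(1)+U$ on $\Gamma$. Since $ne^{-\theta nx_0/k_n}\to0$, we conclude that
$$|W(l+\lambda x_0,k_n)|\le\eta_{n,l}+o(1), \tag{4.5}$$
uniformly for $0\le l\le n$ and $2\theta n\le\lambda\le n$.

For (i), apply (4.5) with $l=0$, $\theta=\tau/2$ and $\lambda=nx/x_0$.

For (ii), take $\theta=\tau/4$ and $x\in[\tau,1-\tau]$. At least $2\theta nx_0-1$ integers $l$ satisfy $(nx-l)/x_0\in[2\theta n,4\theta n]$, and all of them lie in $[0,n]$. Fix $\eta>0$. By Lemma 3.4 with $a_n=1$, one of them has $\eta_{n,l}\le\eta$ once $n$ exceeds a bound independent of $x$. Then (4.5) gives $\limsup_n\sup_{[\tau,1-\tau]}|T_n|\le\eta$. □

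**Proof of Theorem 2.4.** We place long oscillating blocks at random positions, and centre them by jumps that occur only finitely often. Below, $C_j$ may depend on $j$, $A_j$, $\xi_j$ and $L_j$, but not on the position of a block.

For $j\ge2$, choose $L_j\ge1$ with
$$A_j\int|K(v)|\min(1,j|v|/L_j)\,dv\le1/j,$$
and put $\phi_j(u)=A_j\cos(\xi_ju)(1-|u|/L_j)_+$. Since $K$ is even,
$$\Big|\int K(v)\phi_j(u-sv)\,dv-\widehat K(\xi_js)\phi_j(u)\Big|\le\frac1j,\qquad u\in\mathbb R,\quad 1\le s\le j. \tag{4.6}$$

For a large integer $z$, let $e_i^{j,z}=\phi_j((i-z)/k_z)$, and let $T_n^{j,z}$ be $T_n$ computed from this sequence. We always have $|T_n^{j,z}|\le C_jk_z/k_n$. We claim that, for all sufficiently large $z$,
$$\big|T_n^{j,z}(x)-\widehat K(\xi_jx^{-b})\phi_j(u)\big|\le\frac2j,\qquad u=\frac{nx-z}{k_z}, \tag{4.7}$$
for every $n$ and every $x\in[1/j,1-1/j]$.

If $|u|\ge R\ge2L_j$, then $\phi_j(u)=0$. With $y=k_z/k_n$, condition (A) gives
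$$|T_n^{j,z}(x)|\le\frac{C_jy}{1+R^2y^2/4}\le\frac{C_j}R .$$
Fix $R$ so that this is at most $1/j$.

If $|u|\le R$ and $z\to\infty$, then $k_n/k_z\to x^{-b}$ uniformly, and the whole block lies in $[1,n]$. Thus $T_n^{j,z}(x)$ is a Riemann sum that approaches the integral in (4.6), with $s=x^{-b}$, uniformly. This proves (4.7).

Choose integers $N_j$ inductively, with $N_{j+1}>4jN_j$, so large that the following hold for every $z\in[N_j,2N_j)$:

- The estimate (4.7) is valid, and $|\phi_j(u)-A_j|\le1/j$ for $|u|\le1/k_z$.
- The block $e^{j,z}$ is supported in $I_j=[N_j/2,3N_j)$, and $\sum_i|e_i^{j,z}|\le N_j$.
- The earlier blocks together contribute at most $1/j$ to $|T_n|$ when $n\ge N_j/2$.

Let $Z_j$ be uniform on the integers of $[N_j,2N_j)$, and put $p_j=(j^2L_jk(N_j))^{-1}$, which we may assume is less than one. For $i\in I_j$, let $\zeta_i$ equal $1$ with probability $1-p_j$ and $1-1/p_j$ with probability $p_j$. Take all these variables independent. Set
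$$\varepsilon_i=e_i^{j,Z_j}\zeta_i\quad(i\in I_j),\qquad \varepsilon_i=0\quad\text{otherwise}.$$
Since $\mathbb E\zeta_i=0$, these are martingale differences for the filtration generated by all the $Z_j$ and by $\{\zeta_l:l\le i\}$. For $i\in I_j$,
$$\mathbb E|\varepsilon_i|^r\le C_j\frac{k(N_j)}{N_j}\,p_j^{1-r}\le C_j\frac{k(N_j)^r}{N_j}.$$
As $rb<1$, we can also require, when choosing $N_j$, that this be at most one.

The probability that $\zeta_i\ne1$ somewhere on the support of the $j$th block is $O(j^{-2})$. Almost surely, therefore, $\{\varepsilon_i\}$ differs from the sum of the blocks in only finitely many terms. This gives $\sum_{i\le n}|\varepsilon_i|=O(n)$. It also gives $T_n=T_n^{j,Z_j}+o(1)$ uniformly for $N_j/2\le n<N_{j+1}/2$.

For $x\in[1/j,1-1/j]$, this range contains $n=\lfloor Z_j/x\rfloor$, at which $|u|\le1/k(Z_j)$. Hence (4.7) yields
$$\max_{N_j/2\le n<N_{j+1}/2}|T_n(x)|=A_j|\widehat K(\xi_jx^{-b})|+o(1)$$
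uniformly in these $x$. This proves (2.2). □

**Proof of Corollary 2.5.** We apply (2.2), writing $s=x^{-b}$.

(a) Here $\widehat K(\xi)=3(\sin\xi-\xi\cos\xi)/\xi^3$. Let $z$ be a positive zero of this function, and take $A_j=1$ and $\xi_j=zx_0^b$.

(b) Take $\xi_j=2^{j^2}$ and $A_j=\xi_j^2$. Then $A_j\widehat K(\xi_js)=-3s^{-2}\cos(\xi_js)+o(1)$, uniformly for $s\ge1$. Uniform consistency fails, so $\mathcal C$ is null by Theorem 2.1.

Consider the $s\in[2,3]$ that lie within $1/(j\xi_j)$ of a zero of $\cos(\xi_j\,\cdot)$ for every $j\ge j_0$. They correspond to points of $\mathcal C$. For large $j_0$, they contain a Cantor set in which each interval of level $j-1$ contains $m_j\asymp\xi_j/(j\xi_{j-1})$ intervals of level $j$, with $m_j\ge2$, separated by gaps of at least $1/\xi_j$. By [15, Example 4.6], such a set has Hausdorff dimension at least
$$\liminf_{j\to\infty}\frac{\log(m_{j_0+1}\cdots m_{j-1})}{-\log(m_j/\xi_j)}=1 .$$
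The map $s\mapsto s^{-1/b}$ preserves dimension.

(c) The function $M(z)=\sup_{\xi\ge z}|\widehat K(\xi)|$ is positive and decays faster than every power. With $\gamma=(x_2/x_1)^b>1$, there are therefore $z_j\to\infty$ such that $M(\gamma z_j)/M(z_j)\to0$. Take $\xi_j=z_jx_2^b$ and $A_j=1/M(z_j)$. The right side of (2.2) is $0$ for $J=[\tau,x_1]$ and $1$ for $J=[x_1,x_2]$.

(d) Here $\widehat K(\xi)=e^{-\xi^2/2}$. The choice $\xi_j=j$, $A_j=\exp(j^2x_*^{-2b}/2)$ gives $\mathcal C=(0,x_*)$. Dividing $A_j$ by $j$ gives $\mathcal C=(0,x_*]$.

(e) Let $\mu_l=2^{l^2}$, and define
$$K(u)=\frac{c_0}{\sqrt{2\pi}}\,e^{-u^2/2}\Big(1+\sum_{l\ge1}\mu_l^{-2}\cos(\mu_lu)\Big),$$
where $c_0$ normalizes the integral. This kernel is positive and even, and it satisfies (A). Its transform is
$$\widehat K(\xi)=c_0e^{-\xi^2/2}+\frac{c_0}2\sum_{l\ge1}\mu_l^{-2}\big(e^{-(\xi-\mu_l)^2/2}+e^{-(\xi+\mu_l)^2/2}\big).$$
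Take $s_j=2+1/j$, $\xi_j=\mu_j/s_j$ and $A_j=\mu_j^2$.

For fixed $s>1$ and large $j$, the point $\xi_js$ is at distance at least $\mu_j/(3j)$ from each of $0,\pm\mu_1,\dots,\pm\mu_j$. Also $\mu_j^2\sum_{l>j}\mu_l^{-2}\to0$. Hence $A_j\widehat K(\xi_js)\to0$, and $\mathcal C=(0,1)$.

On the other hand, $A_j\widehat K(\xi_js_j)\ge c_0/2$. Convergence is therefore not uniform on $[3^{-1/b},2^{-1/b}]$. □
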